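# Bounded solutions without zeros: sharp thresholds for the damped oscillator and for multistep methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the damped oscillator

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),$$

where $\gamma>0$, $f$ is integrable and $A$ is $\alpha$-inverse strongly monotone on a real Hilbert space $H$. A bounded solution is known to force $A^{-1}(0)\neq\emptyset$ when $\alpha\gamma^2>1$. We prove that this implication holds for every such $A$ if and only if $\alpha\gamma^2\ge1$ or $\dim H\le2$. In all other cases we construct a $C^\infty$ operator without zeros for which *every* solution of the homogeneous equation is bounded.

In discrete time we treat irreducible, strongly stable linear multistep methods with constant coefficients and the usual sign conditions. When $\dim H\ge3$, boundedness of the iterates and of the operator values forces a zero of every maximal monotone operator if and only if the method is A-stable. Otherwise there is again a smooth monotone operator without zeros for which all solutions are bounded. For the inertial proximal algorithm with constant step and constant inertia $\theta\in[0,1)$, the exact condition is that $\theta\le1/3$ or $\dim H\le2$. We also characterize the bounded monotone sets all of whose maximal monotone extensions have a zero.

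**Keywords:** nonlinear oscillator with damping, inertial proximal method, maximal monotone operator, bounded solution, existence of zeros, A-stability

**MSC:** Primary 47H05, 34G20; Secondary 37C10, 47J25, 65L06

## 1 Introduction

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and operators are identified with their graphs. For $\alpha\ge0$ we write $\mathcal M_\alpha$ for the class of maximal monotone operators $A$ in $H$ such that

$$\langle y-y',x-x'\rangle\ge\alpha\|y-y'\|^2\qquad\text{for all }(x,y),(x',y')\in A.$$

Thus $\mathcal M_0$ consists of all maximal monotone operators. For $\alpha>0$, the members of $\mathcal M_\alpha$ are the $\alpha$-inverse strongly monotone maps of $H$ into itself, and they are Lipschitz. By Minty's theorem, $A\in\mathcal M_\alpha$ if and only if $\{(x-\alpha y,y):(x,y)\in A\}$ is maximal monotone. These two operators have the same zeros.

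A basic principle of the subject is that one bounded trajectory already proves the existence of a solution. It holds for the iterates of a nonexpansive map [1] and for the proximal point algorithm [2]. It was developed for nonhomogeneous equations in [3, 4]; see also the survey [5]. For second order problems, the convergence theorems in [6–9] assume that a zero exists. Djafari Rouhani and Rahimi Piranfar [10] removed this assumption for

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),\tag{1.1}$$

with $A\in\mathcal M_\alpha$, $f\in L^1(0,+\infty;H)$ and $\alpha\gamma^2>1$. They did the same for the inertial proximal algorithm of Alvarez and Attouch [7], provided that the sum of the inertial term and the error is summable.

Here we determine how far the principle extends. Linear examples show that convergence can fail when $\alpha\gamma^2<1$ (see [6]), but they say nothing about this question. Indeed, for a bounded affine operator, any weak cluster point of the means of a bounded solution is a zero, whatever the damping. It is therefore conceivable that the principle needs no condition on $\gamma$, at least if all solutions are assumed bounded. We show that this is true in the plane and false in every higher dimension.

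In Section 2 we find exactly which bounded pieces of a monotone graph force a zero. In Section 3 we construct a flow in $\mathbb R^3$ with bounded forward orbits and no rest point, together with estimates that allow us to build monotone operators from it. Section 4 shows that the principle holds for (1.1), with $\alpha,\gamma>0$, precisely when $\alpha\gamma^2\ge1$ or $\dim H\le2$. Section 5 treats strongly stable multistep methods, under the hypothesis (M) stated there. For $\dim H\ge3$ and $A\in\mathcal M_0$, the principle turns out to be equivalent to Dahlquist's A-stability [11].

The sufficiency of A-stability is close to Dahlquist's theory of G-stability [12]. Our main contribution is the converse, in the strong form where all solutions are bounded. Flows in $\mathbb R^3$ with bounded orbits and no rest point were found by Jones and Yorke [13] and by Kuperberg and Reed [14], and stopping orbits by a plug is an idea of Wilson [15]. Those constructions involve no monotonicity, which is the difficulty here. Our comparison of a multistep recursion with a one-step map follows the idea of Kirchgraber [16].

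## 2 Zeros forced by a bounded monotone set

Let $G\subset H\times H$ be nonempty, bounded and monotone. Put

$$K(G)=\overline{\operatorname{conv}}\{y:(x,y)\in G\},\qquad C(G)=\overline{\operatorname{conv}}\{(x,y,\langle x,y\rangle):(x,y)\in G\}.$$

The sufficiency part of the next theorem uses standard ideas of Fitzpatrick [17] and Rockafellar [18]. In the necessity part we use uniform boundedness as Sine did in [19].

**Theorem 2.1.** *Every maximal monotone operator containing $G$ has a zero if and only if at least one of the following holds:*

(a) *$C(G)$ contains a point $(p,0,r)$ with $r\le0$;*

(b) *$0$ is an interior point of $K(G)$.*

*In case* (a), *$p$ is a zero of all these operators.*

*Proof.* Let $A\supset G$ be maximal monotone. Assume (a) and let $(a,b)\in A$. The inequality $\langle y-b,x-a\rangle\ge0$ is affine in $(x,y,\langle x,y\rangle)$, so it extends to $C(G)$. At $(p,0,r)$ it gives $\langle b,a-p\rangle\ge-r\ge0$. By maximality, $0\in Ap$.

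Assume (b). Suppose that $K(G)$ contains the ball of radius $\delta$ about $0$, and that $\|x\|,\|y\|\le R$ on $G$. For $t\ge1$ let $a_t=(I+tA)^{-1}0$, so that $(a_t,-a_t/t)\in A$. For $(x,y)\in G$, monotonicity gives

$$\langle y,a_t\rangle\le\langle y,x\rangle+t^{-1}\langle a_t,x-a_t\rangle\le2R^2.$$

Hence $\delta\|a_t\|\le2R^2$. Then $a_t/t\to0$, and every weak cluster point of $a_t$ is a zero of $A$.

Now suppose that (a) and (b) both fail. The image of $C(G)$ under $(x,y,r)\mapsto(y,r)$ is convex and weakly compact, and it misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $q\in H$, $\kappa\ge0$ and $\delta>0$ such that $\kappa r-\langle q,y\rangle\ge\delta$ on this image. As the image is bounded, we may take $\kappa>0$ after decreasing $\delta$. We divide by $\kappa$ and translate $x$. Thus we may assume that

$$\langle y,x\rangle\ge\delta>0\quad\text{and}\quad\|x\|\le R\qquad\text{on }G.$$

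The closed convex set

$$U=\{a\in H:\langle y,a\rangle\le\delta/3\text{ for all }y\in K(G)\}$$

contains $0$. It is unbounded, since otherwise $K(G)$ would contain a ball about $0$. By uniform boundedness, there is a unit vector $e$ such that $\langle e,\cdot\rangle$ is unbounded above on $U$. Define

$$\phi(a)=\eta\Big[\log\big(1+\exp(-\langle e,a\rangle)\big)+2\operatorname{dist}(a,U)\Big],$$

where $0<\eta\le\delta/3$ and $3\eta R\le\delta/3$. This function is convex, positive and $3\eta$-Lipschitz. Its infimum is $0$, so it has no minimizer. Outside $U$ its subgradients have norm at least $\eta$.

Let $G'=\{(a,b):a\in U,\ b\in\partial\phi(a)\}$. For $(a,b)\in G'$ we have $\langle b,a\rangle\ge\phi(a)-\phi(0)\ge-\delta/3$. Therefore, for $(x,y)\in G$,

$$\langle y-b,x-a\rangle=\langle y,x\rangle-\langle y,a\rangle-\langle b,x\rangle+\langle b,a\rangle\ge0.$$

So $G\cup G'$ has a maximal monotone extension $A$. Suppose that $0\in Ap$. Let $a=(I+t\partial\phi)^{-1}p$ and $b=(p-a)/t\in\partial\phi(a)$. Since $\|p-a\|^2\le2t\phi(p)$, for large $t$ we have $\|b\|<\eta$, and hence $(a,b)\in G'$. Then $0\le\langle b,a-p\rangle=-t\|b\|^2$. Thus $b=0$ and $a$ minimizes $\phi$, a contradiction. $\square$

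**Corollary 2.2.** *Let $A\in\mathcal M_\alpha$, and let $\mathbb E_n$ be a sequence of averages over a fixed bounded subset of its graph. Suppose that*

$$\mathbb E_ny\to0,\qquad\limsup_{n\to+\infty}\mathbb E_n\big(\langle x,y\rangle-\alpha\|y\|^2\big)\le0.$$

*Then $A$ has a zero, and every weak cluster point of $\mathbb E_nx$ is a zero.*

*Proof.* Apply Theorem 2.1(a) to the pairs $(x-\alpha y,y)$. $\square$

**Remark 2.3.** Theorem 2.1 applies to the pairs produced by any method, with variable or adaptive parameters, as long as they stay bounded. If $H$ is replaced by $H\times\mathbb R$, then (b) never holds. Consequently, such pairs force a zero in every larger space only when a zero is a weak limit of their averages, as in (a).

## 3 A flow with bounded orbits and no rest point

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write its points as $(x,z)$. Fix $\omega$ with $0<|\omega|\le\pi$, and let $\varepsilon\in(0,1/2]$ be a parameter. All constants $C$ and all $O$-terms in this section are independent of $\varepsilon$ and of the point.

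Choose $C^\infty$ functions as follows.

- The function $m(x)\in[0,1]$ is the square of a smooth radial function. It equals $1$ for $|x|\le1/2$, and is positive exactly for $|x|<1$. In particular $|\nabla m|\le C\sqrt m$.
- The function $a(z)\ge0$ vanishes for $z\le0$ and equals $1/z$ for $z\ge1$.
- The function $c(z)$ is convex, vanishes for $z\ge3$, and has slope $-1-\max|a'|$ for $z\le2$.
- The functions $b(s)$ and $g(s)$ vanish for $s\le1$ and are $3$-periodic for $s\ge1$. On one period they satisfy:

| Interval | $b$ | $g$ |
|---|---|---|
| $[1,2]$ | $\int b=-\log10$ | $g=0$ |
| $[2,3]$ | $b=0$ | $g\ge0$, $\int g=3/10$ |
| $[3,4]$ | $\int b=\log10$ | $g=0$ |

For $z>0$ put $s=\varepsilon\log z$ and $\vartheta=\omega z^2/(2\varepsilon)$. Define

$$\chi=m(x)a(z)+c(z),\qquad N=z^{-2}\big(b(s)x+g(s)e^{i\vartheta}\big),\qquad Y=mN.$$

The function $N$ vanishes for $0<z\le3$, and we extend it by $0$ to $z\le0$. Our vector field is

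$$X(x,z)=\big(i\omega x+\varepsilon^2Y,\ \varepsilon\chi\big).\tag{3.1}$$

We measure its derivatives by the weight $W=-\partial_z\chi$. It is bounded and nonnegative, and

$$W\ge1\quad(z\le2),\qquad W=m/z^2+|c'|\quad(z\ge1).$$

**Definition 3.1.** Let $L\in\mathbb C$ and $\mu\in\mathbb R$. A field of real-linear maps of $\mathbb C\times\mathbb R$ is *of type* $[L,\mu]$ if it has the block form

$$\begin{pmatrix}L+O(\varepsilon)&O(\varepsilon\sqrt W)\\ O(\varepsilon\sqrt W)&\varepsilon W(\mu+O(\varepsilon))\end{pmatrix}.$$

**Lemma 3.2.** *Let $M$ be of type $[L,\mu]$, where $\mu>0$ and $\operatorname{Re}L>\alpha|L|^2$. For all small $\varepsilon$, we have $\langle Mh,h\rangle\ge\alpha\|Mh\|^2$ at every point and for every $h$.*

*Proof.* Write $h=(h_1,h_2)$ and $\xi=\sqrt{\varepsilon W}\,|h_2|$. Since $W$ is bounded,

$$\langle Mh,h\rangle=\operatorname{Re}L\,|h_1|^2+\mu\xi^2+O(\sqrt\varepsilon)(|h_1|^2+\xi^2),$$

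$$Mh=(Lh_1,0)+O(\sqrt\varepsilon)(|h_1|+\xi).$$

The conclusion follows from the two strict inequalities in the hypothesis. $\square$

If $A$ is $C^1$ and $DA$ satisfies this conclusion everywhere, then $A\in\mathcal M_\alpha$. To see this, integrate along a segment and use the convexity of the squared norm.

Let $\mathcal D=X\cdot\nabla$ denote differentiation along $X$.

**Lemma 3.3.** *The field $X$ is globally Lipschitz, and so has a complete flow $\Phi_t$. Moreover:*

(i) *$DX$ is of type $[i\omega,-1]$, and $\mathcal D(DX)$ is of type $[0,0]$;*

(ii) *for $t$ in a fixed bounded interval, $D\Phi_t-I$ is of type $[e^{i\omega t}-1,-t]$;*

(iii) *there is $\ell=O(\varepsilon)$ such that $|\langle DX\,h,h\rangle|\le\ell\|h\|^2$, and $\Phi_t$ is $e^{\ell|t|}$-Lipschitz for all $t\in\mathbb R$.*

*Proof.* We have

$$DX=\begin{pmatrix}i\omega+\varepsilon^2D_xY&\varepsilon^2\partial_zY\\ \varepsilon\nabla_x\chi&-\varepsilon W\end{pmatrix}.$$

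For (i), it suffices to prove that

$$D_xY=O(1),\qquad\varepsilon\partial_zY=O(\sqrt W),\qquad\nabla_x\chi=O(\sqrt W),\tag{3.2}$$

that these three bounds persist after applying $\mathcal D$, and that

$$|\mathcal DW|\le C\varepsilon W.\tag{3.3}$$

For $z\le0$, the matrix $DX$ is constant and $Y=\nabla_x\chi=0$. For $z>0$, let $\partial_\varphi$ denote the angular derivative in $x$. It annihilates $m$ and $W$, and it rotates $\nabla m$ by a right angle.

Let $0\le z\le3$. Here $Y=0$, $\mathcal D=\omega\partial_\varphi+\varepsilon\chi\partial_z$ and $m\le CW$. Hence both $\nabla_x\chi=a\nabla m$ and $\mathcal D\nabla_x\chi$ are $O(\sqrt W)$. Also,

$$\mathcal DW=-\varepsilon(ma+c)(ma''+c'').$$

This gives (3.3) for $z\le2$, because $W\ge1$ there. It also gives (3.3) for $2\le z\le3$, because convexity yields $c\le|c'|$ on that interval.

Let $z\ge3$. We need only consider $|x|\le1$. Now $W=m/z^2$, $\chi=m/z$ and

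$$\mathcal D=\omega\partial_\varphi+\varepsilon^2mN\cdot\nabla_x+\frac{\varepsilon m}{z}\partial_z,\qquad|D_x^j\partial_z^lN|\le Cz^{-2}(z/\varepsilon)^l\quad(j+l\le2).$$

Thus

$$D_xY=O(1),\qquad\varepsilon\partial_zY=m\,\varepsilon\partial_zN=O(m/z),\qquad\nabla_x\chi=\nabla m/z=O(\sqrt m/z),$$

which is (3.2). Each term of $\mathcal D$ preserves these bounds. The first does so by the properties of $\partial_\varphi$. The second carries a factor $m$. In the third, the factor $\varepsilon/z$ compensates the loss $z/\varepsilon$ caused by differentiation. Finally,

$$\mathcal DW=\varepsilon^2mz^{-2}N\cdot\nabla m-2\varepsilon m^2z^{-4}=O(\varepsilon W).$$

This proves (i). It follows that $DX$ is bounded and that its symmetric part is $O(\varepsilon)$, which gives (iii).

For (ii), note from (3.3) that $W$ changes by a factor $1+O(\varepsilon)$ along an orbit in bounded time. With $W$ evaluated at the initial point, the variational equation therefore reads

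$$\dot h_1=(i\omega+O(\varepsilon))h_1+O(\varepsilon\sqrt W)h_2,\qquad\dot h_2=O(\varepsilon\sqrt W)h_1-\varepsilon W(1+O(\varepsilon))h_2.$$

If $h(0)=(h^0,0)$ with $|h^0|=1$, Gronwall's inequality gives $h_1=e^{i\omega t}h^0+O(\varepsilon)$ and $h_2=O(\varepsilon\sqrt W)$. If $h(0)=(0,1)$, it gives $h_1=O(\varepsilon\sqrt W)$ and $h_2=1+O(\varepsilon)$. Inserting these last two estimates in the second equation, we get $h_2=1-\varepsilon W(t+O(\varepsilon))$. $\square$

**Lemma 3.4.** *The map $\Phi_1$ has no fixed point; in particular, $X$ has no zero. The forward orbit of every bounded set is bounded.*

*Proof.* The coordinate $z$ is nondecreasing along orbits. So the orbit of a fixed point of $\Phi_1$ lies in $\{\chi=0\}$. There $z>2$, $|x|\ge1$ and $X=(i\omega x,0)$. Since $e^{i\omega}\ne1$, no such fixed point exists.

For $|x|\ge1$ we have $X=(i\omega x,\varepsilon c(z))$. In this region $|x|$ is constant along orbits, and $z(t)\le\max\{z(0),3\}$ for $t\ge0$. It follows that $\{|x|<1\}$ is invariant as well.

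It remains to show that no orbit in $\{|x|<1\}$ passes through a whole range of levels $3j+1\le s\le3j+4$, where $j\ge0$ is an integer. In such a range,

$$\dot s=\varepsilon^2m/z^2>0,\qquad\dot\vartheta=\omega m,\qquad\dot x=i\omega x+\big(b(s)x+g(s)e^{i\vartheta}\big)\dot s.$$

Suppose that an orbit passes through it. On the first third, $|x|$ is multiplied by $\exp\int b=1/10$. So the orbit enters the second third with $|x|<1/10$. There, as long as $|x|\le1/2$, we have $\dot\vartheta=\omega$ and

$$\frac d{dt}\big(xe^{-i\vartheta}\big)=g(s)\dot s.$$

Hence $|x|$ stays below $4/10$, and it exceeds $2/10$ at the end of the second third. On the last third $|x|$ is multiplied by $10$. This contradicts $|x|<1$. $\square$

## 4 The oscillator with damping

We can now settle the question for (1.1). Solutions are defined on $[0,+\infty)$.

**Theorem 4.1.** *Let $\alpha,\gamma>0$.*

(a) *Suppose that $\alpha\gamma^2\ge1$ or $\dim H\le2$. If $A\in\mathcal M_\alpha$, $f\in L^1(0,+\infty;H)$, and (1.1) has a bounded solution, then $A^{-1}(0)\ne\emptyset$.*

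(b) *Suppose that $\alpha\gamma^2<1$ and $\dim H\ge3$. Then there is a $C^\infty$ operator $A\in\mathcal M_\alpha$ with $A^{-1}(0)=\emptyset$ such that every solution of (1.1) with $f=0$ is bounded. The bound is uniform for initial data in a bounded set.*

*Proof.* (a) Let $u$ be a bounded solution. Then $Au$ is bounded, and so is $\dot u$ by variation of constants. Integrating (1.1), we find that

$$\sup_{T>0}\Big\|\int_0^TAu\,dt\Big\|<+\infty.\tag{4.1}$$

Suppose first that $\alpha\gamma^2\ge1$. Substituting $Au=-(\ddot u-f)-\gamma\dot u$ and integrating by parts, we obtain, as $T\to+\infty$,

$$\int_0^T\big(\langle Au,u\rangle-\alpha\|Au\|^2\big)dt=\int_0^T\big((1-\alpha\gamma^2)\|\dot u\|^2-\alpha\|\ddot u-f\|^2\big)dt+O(1).$$

The integrand on the right is nonpositive. Corollary 2.2, applied to time averages, gives a zero.

Suppose next that $\dim H\le2$ and that $A$ has no zero. By compactness, $\|Au(t)\|\ge\delta>0$ for all $t$. In dimension one, $Au$ then has constant sign, contrary to (4.1).

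In dimension two, Theorem 2.1 shows that $0$ is not interior to the closed convex hull of the values $Au(t)$. So there is a unit vector $e$ with $\langle Au(t),e\rangle\ge0$ for all $t$. This function is Lipschitz, and it is integrable by (4.1). Therefore it tends to $0$. The other coordinate of $Au(t)$ eventually has modulus at least $\delta/2$, and by continuity it has constant sign. This again contradicts (4.1).

(b) It suffices to treat $H=\mathbb R^3$, since we may take the zero operator on an orthogonal complement. Choose $\omega\in(0,\pi]$ with $\alpha(\omega^2+\gamma^2)<1$. With $X$ as in (3.1), define

$$A=-\gamma X-DX\cdot X.$$

Then $DA=-\gamma DX-(DX)^2-\mathcal D(DX)$. By Lemma 3.3(i), $(DX)^2$ is of type $[-\omega^2,0]$. Hence $DA$ is of type $[L,\gamma]$ with $L=\omega^2-i\gamma\omega$. Our choice of $\omega$ means that $\operatorname{Re}L>\alpha|L|^2$. By Lemma 3.2, $A\in\mathcal M_\alpha$ for small $\varepsilon$.

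We also take $\varepsilon$ so small that $3\ell<\gamma$. Then $\gamma I+DX$ is invertible. Since $A=-(\gamma I+DX)X$, Lemma 3.4 shows that $A$ has no zero.

Let $u$ solve (1.1) with $f=0$, and put $r=\dot u-X(u)$. A direct calculation gives

$$\dot r=-(\gamma I+DX(u))r,\qquad\text{so}\qquad\|r(t)\|\le\|r(0)\|e^{-(\gamma-\ell)t}.$$

The curve $p(t)=\Phi_{-t}u(t)$ satisfies $\dot p=D\Phi_{-t}(u)r$. Thus $\|\dot p\|\le\|r(0)\|e^{-(\gamma-2\ell)t}$. Consequently $p(t)$ has a limit $p_\infty$, and

$$\|u(t)-\Phi_tp_\infty\|\le e^{\ell t}\|p(t)-p_\infty\|\le\frac{\|r(0)\|}{\gamma-2\ell}e^{-(\gamma-3\ell)t}.$$

For bounded initial data, $r(0)$ and $p_\infty$ range over bounded sets. Lemma 3.4 completes the proof. $\square$

In finite dimension, smoothness in part (b) cannot be strengthened to analyticity.

**Proposition 4.2.** *Let $\dim H<+\infty$ and $\alpha,\gamma>0$, and let $A\in\mathcal M_\alpha$ be real analytic. If (1.1) has a bounded solution for some $f\in L^1(0,+\infty;H)$, then $A$ has a zero.*

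*Proof.* Let $H_0$ be the span of the range of $A$; we may assume that $H_0\neq\{0\}$. Inverse strong monotonicity gives $A(x+h)=Ax$ for $h\perp H_0$. If $0$ is interior, relative to $H_0$, to the convex hull of the range, then it is interior to the convex hull of finitely many values. In that case Theorem 2.1(b) applies to $A|_{H_0}$.

Otherwise there is a unit vector $e\in H_0$ with $\langle Ax,e\rangle\ge0$ for all $x$. By (4.1) and compactness, equality holds at some point $x_0$. The function $t\mapsto\langle A(x_0+te),e\rangle$ is nonnegative and nondecreasing. So it vanishes for $t\le0$, and by analyticity for all $t$. Inverse strong monotonicity now gives $A(x_0+te)=Ax_0$. Letting $t\to+\infty$ in

$$\langle Ax-Ax_0,x-x_0-te\rangle\ge0,$$

we get $\langle Ax,e\rangle\le0$ for all $x$. Hence $e\perp H_0$, a contradiction. $\square$

## 5 Multistep methods and the inertial proximal algorithm

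Let $\rho(\zeta)=\sum_{j=0}^k\rho_j\zeta^j$ and $\sigma(\zeta)=\sum_{j=0}^k\sigma_j\zeta^j$ be real polynomials, and let $E$ denote the forward shift of sequences. We study

$$\rho(E)u_n+\sigma(E)v_n=f_n,\qquad v_n\in Au_n,\tag{5.1}$$

where the step size is included in $\sigma$. Our standing hypothesis is the following.

**(M)** The polynomials $\rho$ and $\sigma$ are coprime, with $\rho_k=1$, $\sigma_k\ge0$ and $\sigma(1)>0$. The number $1$ is a simple zero of $\rho$, and its other zeros lie in the open unit disc.

In particular, $\rho'(1)>0$. For a continuous monotone map $A:H\to H$, any $k$ starting values determine a unique solution. We call a solution *bounded* if both $u_n$ and $v_n$ are bounded. Boundedness of $v_n$ follows from that of $u_n$ if $A$ is Lipschitz, or if $\sigma=\lambda\zeta^k$ and $f_n$ is bounded.

The decisive condition is

$$\operatorname{Re}\big(\rho(\zeta)\overline{\sigma(\zeta)}\big)+\alpha|\rho(\zeta)|^2\ge0\qquad\text{for all }|\zeta|=1.\tag{5.2}$$

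To interpret it, put $\Omega=\{L\in\mathbb C:\operatorname{Re}L>\alpha|L|^2\}$. For $L\in\Omega$, the polynomial $\rho+L\sigma$ has degree $k$. Let $S$ be the open set of those $L\in\Omega$ for which all its zeros lie in the open unit disc. By (M), $S$ contains all small positive numbers.

Condition (5.2) says that $\rho+L\sigma$ has no zero on the unit circle for any $L\in\Omega$. Since $\Omega$ is connected, this is equivalent to $S=\Omega$. For $\alpha=0$, it is exactly A-stability.

When (5.2) fails, we need a value of $L$ at which only one mode is neutral.

**Lemma 5.1.** *Assume* (M), *and suppose that (5.2) fails. Then, for some $L\in\Omega$, the polynomial $\rho+L\sigma$ has a simple zero $\zeta_0\ne1$ on the unit circle, and its other zeros lie in the open unit disc.*

*Proof.* The rational function $R=-\rho/\sigma$ has degree $k$. We first show that, apart from finitely many $L$, the equation $R(\zeta)=L$ has at most one solution on the unit circle.

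The rational functions that are real on the circle form a field isomorphic to $\mathbb R(t)$. This field contains

$$R_1(\zeta)=\frac{R(\zeta)+R(1/\zeta)}2,\qquad R_2(\zeta)=\frac{R(\zeta)-R(1/\zeta)}{2i},$$

which equal $\operatorname{Re}R$ and $\operatorname{Im}R$ on the circle. By Lüroth's theorem, $\mathbb R(R_1,R_2)=\mathbb R(Q)$ for some nonconstant $Q$ in the field. Thus $R=\tilde R\circ Q$ for a rational function $\tilde R$, and $Q(1/\bar\zeta)=\overline{Q(\zeta)}$.

We claim that $Q$ has degree one. Choose $q$ in the Riemann sphere with $\tilde R(q)\in S$. All points of $Q^{-1}(q)$ lie in the open unit disc. By the symmetry of $Q$, the point $q$ is neither real nor infinite. Let $\Pi$ be the open upper or lower half-plane containing $q$. No point of the circle is mapped into $\Pi$, so by continuity of the fibres, $Q^{-1}(\Pi)$ lies in the open disc.

Since $Q$ is an open map, the fibre over $Q(1)\in\partial\Pi$ lies in the closed disc. By symmetry it lies on the circle. This fibre consists of zeros of $\rho$. By (M), it is the single point $1$, with multiplicity one. The claim follows.

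Now $Q$ is a rational function of $R_1$ and $R_2$. So, for all but finitely many $L$, a point $\zeta$ of the circle with $R(\zeta)=L$ has $Q(\zeta)$ determined by $L$. As $Q$ is injective, there is at most one such point.

Let $F$ be the finite set consisting of the exceptional values and the critical values of $R$. The set $\Omega\setminus F$ is connected and meets $S$. Since (5.2) fails on an arc, it also meets the complement of $S$. Hence it contains a boundary point $L$ of $S$. All zeros of $\rho+L\sigma$ are then simple and lie in the closed disc, and exactly one lies on the circle. That zero is not $1$, because $L\sigma(1)\ne0$. $\square$

**Theorem 5.2.** *Assume* (M), *and let $\alpha\ge0$.*

(a) *Suppose that (5.2) holds. If $A\in\mathcal M_\alpha$, $f_n\to0$, and (5.1) has a bounded solution, then $A^{-1}(0)\ne\emptyset$.*

(b) *Suppose that (5.2) fails and $\dim H\ge3$. Then there is a Lipschitz $C^\infty$ operator $A:H\to H$ in $\mathcal M_\alpha$, with $A^{-1}(0)=\emptyset$, such that every solution of (5.1) with $f_n=0$ is bounded.*

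*Proof.* Both parts use the classical passage to the one-leg form of the method (see [12]). Choose real polynomials with $\pi_1\rho+\pi_2\sigma=1$. Given a solution, put $y_n=\pi_2(E)u_n-\pi_1(E)v_n$. Then

$$u_n=\sigma(E)y_n+\pi_1(E)f_n,\qquad v_n=-\rho(E)y_n+\pi_2(E)f_n.\tag{5.3}$$

(a) The sequence $y_n$ is bounded and $\rho(1)=0$. So the Cesàro means of $v_n$ tend to $0$. By the Fejér–Riesz theorem, the left side of (5.2) equals $|\tau(\zeta)|^2$ for a real polynomial $\tau$. Up to an error that is bounded in $n$, the sum $\sum_{l<n}\langle y_{l+i},y_{l+j}\rangle$ depends on $i,j$ only through $|i-j|$. Hence (5.3) gives

$$\sum_{l<n}\big(\langle u_l,v_l\rangle-\alpha\|v_l\|^2\big)=-\sum_{l<n}\|\tau(E)y_l\|^2+o(n).$$

Corollary 2.2 now applies.

(b) By (M), all solutions are bounded for the zero operator. So it again suffices to treat $H=\mathbb C\times\mathbb R$. Take $L$ and $\zeta_0=e^{i\omega}$ from Lemma 5.1, with $0<|\omega|\le\pi$. By coprimality, $\sigma(\zeta_0)\ne0$. Let $\Phi_t$ be the flow of Section 3, and put

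$$P=\sum_j\rho_j\Phi_j,\qquad\Sigma=\sum_j\sigma_j\Phi_j,\qquad\Lambda=\operatorname{diag}(\zeta_0,1),\qquad L_0=\operatorname{diag}(L,0).$$

By Lemma 3.3(ii), the maps $\Phi_1-\Lambda$ and $\Sigma-\sigma(\Lambda)$ have Lipschitz constant $O(\varepsilon)$. Since $\sigma(\Lambda)$ is invertible, $\Sigma$ is a diffeomorphism for small $\varepsilon$. Define

$$A=-P\circ\Sigma^{-1}.$$

We first check monotonicity. The derivative $DP$ is of type $[\rho(\zeta_0),-\rho'(1)]$, and block inversion gives

$$(D\Sigma)^{-1}=\begin{pmatrix}\sigma(\zeta_0)^{-1}+O(\varepsilon)&O(\varepsilon\sqrt W)\\ O(\varepsilon\sqrt W)&\sigma(1)^{-1}+O(\varepsilon)\end{pmatrix}.$$

Therefore $DA\circ\Sigma=-DP\,(D\Sigma)^{-1}$ is of type $[L,\rho'(1)/\sigma(1)]$. By Lemma 3.2, $A\in\mathcal M_\alpha$ for small $\varepsilon$. Moreover, $A-L_0$ has Lipschitz constant $O(\varepsilon)$.

Next we compare an arbitrary solution with the flow. By (5.3), the associated sequence $y_n$ satisfies

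$$\rho(E)y_n+A\big(\sigma(E)y_n\big)=0.\tag{5.4}$$

By the definition of $A$, every orbit of $\Phi_1$ also satisfies (5.4). Put

$$r_n=y_{n+1}-\Phi_1y_n,\qquad d_n=\sum_{i<k}\|r_{n+i}\|.$$

Induction on $j\le k$ gives

$$y_{n+j}-\Phi_jy_n=\sum_{i<j}\Lambda^{j-1-i}r_{n+i}+O(\varepsilon)d_n.$$

Subtract the two instances of (5.4), for $(y_{n+j})_j$ and for $(\Phi_jy_n)_j$. We obtain

$$\sum_{i<k}q_ir_{n+i}=O(\varepsilon)d_n,\qquad q_i=\sum_{j>i}(\rho_jI+\sigma_jL_0)\Lambda^{j-1-i}.\tag{5.5}$$

On the factor $\mathbb C$, the $q_i$ are the coefficients of $(\rho+L\sigma)/(\zeta-\zeta_0)$. On the factor $\mathbb R$, they are those of $\rho/(\zeta-1)$. Both polynomials have degree $k-1$, and all their zeros lie in the open unit disc.

If $k=1$, (5.5) gives $r_n=0$ for small $\varepsilon$. If $k>1$, we solve (5.5) for $r_{n+k-1}$. The vectors $\mathbf r_n=(r_n,\dots,r_{n+k-2})$ then satisfy

$$\mathbf r_{n+1}=B\mathbf r_n+O(\varepsilon)\|\mathbf r_n\|,$$

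where $B$ is a fixed matrix of spectral radius less than one. Choose a norm in which $B$ is a strict contraction. In either case, for all small $\varepsilon$,

$$\|r_n\|\le C\kappa^nd_0,\tag{5.6}$$

with $\kappa\in(0,1)$ independent of $\varepsilon$.

Decrease $\varepsilon$ so that $\kappa e^{2\ell}<1$. The points $p_n=\Phi_{-n}y_n$ satisfy $\|p_{n+1}-p_n\|\le e^{\ell(n+1)}\|r_n\|$. Hence they converge to some $p_\infty$, and

$$\|y_n-\Phi_np_\infty\|\le e^{\ell n}\|p_n-p_\infty\|\le C'd_0(\kappa e^{2\ell})^n.$$

By Lemma 3.4, $y_n$ is bounded. By (5.3), so are $u_n$ and $v_n$.

Finally, a zero of $A$ would give a constant solution of (5.1), and so a constant sequence $y_n$. Then $r_n$ would be constant, and hence zero by (5.6). Thus $\Phi_1$ would have a fixed point, contrary to Lemma 3.4. $\square$

We apply this result to the inertial proximal algorithm with constant parameters,

$$u_{n+1}-u_n-\theta(u_n-u_{n-1})+\lambda Au_{n+1}\ni f_n.\tag{5.7}$$

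**Theorem 5.3.** *Let $\lambda>0$ and $0\le\theta<1$.*

(a) *Suppose that $\theta\le1/3$ or $\dim H\le2$. If $A$ is maximal monotone, $\sum\|f_n\|<+\infty$, and (5.7) has a bounded solution, then $A^{-1}(0)\ne\emptyset$.*

(b) *Suppose that $\theta>1/3$ and $\dim H\ge3$. Then there is a Lipschitz $C^\infty$ monotone operator on $H$, without zeros, for which every solution of (5.7) with $f_n=0$ is bounded.*

*Proof.* Here $\rho=(\zeta-1)(\zeta-\theta)$ and $\sigma=\lambda\zeta^2$; when $\theta=0$ we cancel the common factor $\zeta$. Hypothesis (M) holds. At $\zeta=e^{it}$,

$$\operatorname{Re}(\rho\bar\sigma)=\lambda(1-\cos t)(1-\theta-2\theta\cos t).$$

So (5.2) holds with $\alpha=0$ exactly when $\theta\le1/3$. By Theorem 5.2, only the case $\dim H\le2$ remains.

Suppose in that case that $A$ has no zero. Let $v_n\in Au_n$ be the values selected by a bounded solution. They are bounded and have bounded partial sums. Since the graph of $A$ is closed, $\|v_n\|\ge\delta>0$. If $\dim H=2$, Theorem 2.1 gives a unit vector $e$ with $\langle v_n,e\rangle\ge0$ for all $n$, and hence $\langle v_n,e\rangle\to0$.

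A diagonal limit of translates gives a bounded solution $(\bar u_n,\bar v_n)_{n\in\mathbb Z}$ of the homogeneous recursion, with $\|\bar v_n\|\ge\delta$. Put $\Delta_n=\bar u_n-\bar u_{n-1}$. In dimension two we have $\bar v_n\perp e$, so $\langle\Delta_{n+1},e\rangle=\theta\langle\Delta_n,e\rangle$. Boundedness on $\mathbb Z$ forces $\Delta_n\perp e$.

In either dimension, we may therefore regard the pairs $(\bar u_n,\bar v_n)$ as a monotone subset of $\mathbb R\times\mathbb R$. Such a set is contained in $\partial\phi$ for some proper lower semicontinuous convex function $\phi$. Then

$$\lambda\big(\phi(\bar u_{n+1})-\phi(\bar u_n)\big)\le\lambda\bar v_{n+1}\Delta_{n+1}=-\Delta_{n+1}^2+\theta\Delta_n\Delta_{n+1}.$$

Thus $\lambda\phi(\bar u_n)+\frac\theta2\Delta_n^2$ decreases at each step by at least $(1-\theta)\Delta_{n+1}^2$. It is bounded below, so $\Delta_n\to0$. Hence $\bar v_n\to0$, a contradiction. $\square$

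**Remark 5.4.** Theorem 5.3(a) requires no summability of the inertial terms. Part (b) shows that the summability assumption in [10, Section 3] cannot simply be dropped for any constant inertia in $(1/3,1)$.

**Remark 5.5.** An A-stable linear multistep method has order at most two [11]. So Theorem 5.2(b), with $\alpha=0$, applies to every method of order at least three that satisfies (M).

For $\alpha>0$, the theorem also gives exact thresholds for explicit methods. For example, consider the heavy ball iteration

$$u_{n+1}=u_n+\theta(u_n-u_{n-1})-\lambda Au_n,\qquad0\le\theta<1.$$

The left side of (5.2) equals $(1-\cos t)\big(2\alpha|e^{it}-\theta|^2-\lambda(1+\theta)\big)$. In dimension at least three, the threshold is therefore $\lambda(1+\theta)\le2\alpha(1-\theta)^2$.

## 6 Conclusions

We have found the exact range in which boundedness proves solvability, both for the oscillator with constant damping and for the inertial proximal algorithm with constant parameters. For multistep methods satisfying (M), in dimension at least three, this property is equivalent to stability on planar linear problems, although no linear problem exhibits its failure. Outside the stable range, even the boundedness of all solutions does not imply that a zero exists.

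We have not determined the corresponding criterion for general multistep methods in dimension two, or for variable damping. In the latter case Theorem 2.1 still decides what a given bounded set of pairs $(u(t),Au(t))$ implies, and it would be interesting to turn this into a condition on the damping alone.
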